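\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\expn}{\mathit{expn}}
\newcommand{\prop}{\mathit{true}}
\newcommand{\iin}{\mathit{in}}
\newcommand{\val}{\mathit{val}}

\begin{document}

\title{Graded CTL Model Checking for Hierarchical and Recursive Machines:\\
the Optimal Exponential Base under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Keywords:} Model Checking, Graded Temporal Logics, Hierarchical State Machines, Recursive State Machines, Fine-grained Complexity.

\begin{abstract}
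\noindent
Napoli and Parente showed that a hierarchical state machine $\M$ with at most $d$ exits per component can be checked against a graded-CTL formula $\varphi$ with grades at most $k$ in time $O(|\M|\,(k+2)^{|\varphi|d})$. For every $k\ge1$ we lower the base $k+2$ to
$\lambda_k=(k+2+\sqrt{k^2+4k})/2$,
and we prove that no smaller base is possible unless the Strong Exponential Time Hypothesis (SETH) fails. The new bound also holds for recursive state machines, whose state space may be infinite. Scope-dependent properties cost the same extra factor as before. With grades written in binary, we show that the problem is PSPACE-complete for hierarchical machines and EXPTIME-complete for recursive ones. Hardness holds already for single-exit machines and a formula that is fixed except for one grading constant.
\end{abstract}

\section{Introduction}\label{intro}

A model checker that finds a violation of a specification returns an execution exhibiting it, and this execution can serve as a test case. A test suite needs many executions, so it is natural to ask whether a property has more than a given number of different witnesses. Moreover, realistic designs are built from reusable components, and one wants to answer such questions without expanding every use of every component. With this motivation, Napoli and Parente \cite{NP11} studied the model checking of hierarchical state machines against graded-CTL.

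{\em Graded-CTL} \cite{FNP09} replaces the existential path quantifier of CTL by quantifiers $E^{>k}$, which ask for more than $k$ pairwise distinct paths. The constant $k$ is called a {\em grade}. On an explicitly given Kripke structure the logic can be checked in linear time, whatever the grades are. Related logics with graded path quantifiers are studied in \cite{BMM12,AMR15}, with regard to satisfiability and to explicit structures.

In a {\em Hierarchical State Machine} (HSM) a vertex, called a box, may stand for a whole machine of a lower level. Alur and Yannakakis \cite{AY01} proved that CTL model checking of an HSM $\M$ is PSPACE-complete and takes time $O(|\M|\,2^{|\varphi|d})$, where $d$ bounds the number of exits of a machine. Polynomial space also suffices for the $\mu$-calculus \cite{GL11,AKM12}. In a {\em Scope-dependent} HSM (SHSM) \cite{LNPP08}, a box can carry propositions that hold everywhere inside it. In a {\em Recursive State Machine} (RSM) \cite{ABEGRY05}, the machines may call one another in any order. RSMs correspond to pushdown systems, for which CTL model checking is EXPTIME-complete \cite{W00}.

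For graded-CTL, the best bound we are aware of is still that of \cite{NP11}. It is $O(|\M|\,(k+2)^{|\varphi|d})$ for HSMs, where $k$ is the largest grade. For SHSMs there is a further factor $2^{|AP_\varphi|}$, where $AP_\varphi$ is the set of propositions in $\varphi$. The algorithm records, for each operator and each exit, a number of paths between $0$ and $k+1$.

A small example shows that this record is redundant. Take $k=1$, $\psi_1=E^{>1}p_1\U p_0$ and $\psi_2=E^{>1}p_2\U\psi_1$. If the number recorded for $\psi_1$ at a state is $2$, then $\psi_1$ holds there, and the number for $\psi_2$ cannot be $0$. Thus only $8$ of the $9$ pairs occur. Nesting further gives $21,55,144,\dots$ combinations instead of $27,81,243,\dots$. For general $k$ the growth rate of this sequence is
\[
\lambda_k=\frac{k+2+\sqrt{k^2+4k}}{2}.
\]

Our contribution is to show that no formula has a larger growth rate, and that under SETH this rate is the true cost of the problem. More precisely, let $k\ge1$.
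\begin{itemize}
\item We solve the problem in time $O(|\M|\,(2.6\,\lambda_k^{|\varphi|-1})^d)$, which is $O(|\M|\,\lambda_k^{|\varphi|d})$. The algorithm works for RSMs as well as HSMs, and scopes cost the factor $2^{|AP_\varphi|}$. The grades of the next operators and of the outermost operator need not be bounded by $k$ (Theorems~\ref{theo:main} and~\ref{theo:scope}).
\item Under SETH, for no $\rho<\lambda_k$ can HSMs be checked in time $|\M|^{O(1)}\rho^{|\varphi|d}$. This holds for a suitable fixed formula, and also for every fixed number of exits (Theorem~\ref{theo:seth}).
\item With binary grades, SHSMs can be checked in polynomial space, whereas the algorithm of \cite{NP11} builds a structure of exponential size (Theorem~\ref{theo:space}). With a single exit and a formula in which only one binary constant varies, the problem is PSPACE-hard for HSMs and EXPTIME-hard for RSMs (Theorem~\ref{theo:hard}).
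\end{itemize}
For $k=1$ the base drops from $3$ to $2.618\ldots$. In general it drops by $1/\lambda_k$, which is little when $k$ is large; the lower bound says that the base cannot drop further. For $k=0$ the logic is CTL, and we claim no improvement on \cite{AY01}.

Section~\ref{sec:graded} defines graded-CTL and proves a formula for the number of distinct evidences. Section~\ref{sec:machines} defines the machines. Section~\ref{sec:algo} contains the algorithms, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} some closing remarks.

\section{Graded CTL}\label{sec:graded}

A {\em Kripke structure} over a finite set $AP$ of atomic propositions consists of a set of states, an initial state, a transition relation in which every state has a successor, and a labeling of the states by subsets of $AP$. We allow infinitely many states, but each state has finitely many successors. The formulas of {\bf graded-CTL} are
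\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid E^{>\kappa}\X\varphi \mid E^{>\kappa}\G\varphi \mid E^{>\kappa}\varphi\U\varphi ,
\]
with $p\in AP$ and $\kappa\in\mathbb N$. As in \cite{NP11}, $|\varphi|$ is the number of occurrences of Boolean and temporal operators in $\varphi$.

The {\em evidences} of a path formula from a state $s$ are the following paths starting at $s$.
\begin{itemize}
\item For $\X\theta_1$: the paths with one transition whose last state satisfies $\theta_1$.
\item For $\G\theta_1$: the infinite paths all of whose states satisfy $\theta_1$.
\item For $\theta_1\U\theta_2$: the finite paths whose last state satisfies $\theta_2$ and whose other states satisfy $\theta_1$.
\end{itemize}
Two paths are {\em distinct} if neither is a prefix of the other. Let $\#\theta(s)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of finite sets of pairwise distinct evidences of $\theta$ from $s$. Then $s\models E^{>\kappa}\theta$ iff $\#\theta(s)>\kappa$. Propositions and Boolean operators have their usual meaning, and a structure models $\varphi$ if its initial state does. We write $E$ for $E^{>0}$ and $A\X$ for $\neg E\X\neg$.

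We write $[C]$ for the truth value, $0$ or $1$, of a condition $C$, and we let $0\cdot\infty=0$. For $\theta=\theta_1\U\theta_2$ we have
\begin{equation}\label{eq:until}
\#\theta(s)=\max\Big\{[s\models\theta_2],\ [s\models\theta_1]\sum_{s\to t}\#\theta(t)\Big\}.
\end{equation}
Indeed, the one-state path is a prefix of every path from $s$. Longer evidences exist only if $s\models\theta_1$, and they consist of $s$ followed by an evidence from a successor.

On finite structures, \cite{FNP09,NP11} count evidences by distinguishing two kinds of cycles. We use instead a formula that is linear and remains valid on infinite structures. Given a graph with a weight $w(t)\in\mathbb N$ on each state $t$, define the {\em path sum}
\[
\sigma(s)=\sum_{\pi}w(\text{last state of }\pi),
\]
where $\pi$ ranges over all finite paths from $s$, including the one-state path.

For $\theta=\G\theta_1$ or $\theta=\theta_1\U\theta_2$, let $R_\theta$ be the set of transitions $s\to t$ with $s\models\theta_1$ and $t\models E\theta$. The source of such a transition also satisfies $E\theta$. Let $\sigma_\theta$ be the path sum in the graph $R_\theta$ for the weight $w(t)=\max\{\deg(t)-1,0\}$, where $\deg$ is the out-degree in $R_\theta$.

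\begin{claim}\label{cl:count}
If $s\models E\theta$ then $\#\theta(s)=1+\sigma_\theta(s)$. Otherwise $\#\theta(s)=\sigma_\theta(s)=0$.
\end{claim}
\begin{proof}
If $s\not\models E\theta$, then $s$ has no evidence and no outgoing transition in $R_\theta$. So let $s\models E\theta$, and let $\mathcal T$ be the tree of the finite $R_\theta$-paths from $s$, ordered by prefix.

Every suffix of an evidence is an evidence, so every finite prefix of an evidence from $s$ is in $\mathcal T$. Conversely, a path in $\mathcal T$ becomes an evidence when it is continued by an evidence from its last state. Hence an antichain of $\mathcal T$ extends to equally many pairwise distinct evidences. In the other direction, finitely many pairwise distinct evidences have finite prefixes that form an antichain. Therefore $\#\theta(s)$ is the supremum of the sizes of finite antichains of $\mathcal T$.

Let $\mathcal T_n$ be the finite subtree of the paths with at most $n$ transitions. Its leaves form a largest antichain in it. A finite tree has $1+\sum_x(c_x-1)$ leaves, where $x$ ranges over the internal vertices and $c_x$ is the number of children of $x$. For $\mathcal T_n$ this is $1$ plus the part of $\sigma_\theta(s)$ due to paths with fewer than $n$ transitions. Now let $n\to\infty$.
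\end{proof}

\section{Scope-dependent Hierarchical and Recursive State Machines}\label{sec:machines}

We use the model of \cite{LNPP08,NP11}, with the ordering of the machines made optional.

\begin{definition}
A {\em Scope-dependent Recursive State Machine} (SRSM) is a tuple $\M=(M_1,\dots,M_h)$ of {\em machines} with disjoint vertex sets. The machine $M_j$ has:
\begin{itemize}
\item a finite set $V_j$ of vertices, partitioned into {\em nodes} and {\em boxes};
\item an initial node $\iin_j$ and a set $\OUT_j$ of output nodes, also called {\em exits};
\item a label $\prop(v)\subseteq AP$ for each vertex $v$;
\item for each box $b$, the index $\expn(b)\in\{1,\dots,h\}$ of the machine into which $b$ expands;
\item a set $E_j$ of edges $(p,v)$, where $v\in V_j$ and $p$ is either a node of $M_j$ or a {\em pair} $(b,z)$, with $b$ a box of $M_j$ and $z\in\OUT_{\expn(b)}$.
\end{itemize}
It is an SHSM if $\expn(b)<j$ for every $j$ and every box $b\in V_j$. An RSM, respectively an HSM, is an SRSM, respectively an SHSM, whose boxes have empty labels.
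\end{definition}

The size $|\M|$ counts vertices, edges and label entries. Throughout, $d\ge1$ is an upper bound on all $|\OUT_j|$. As in \cite{NP11}, an output node may have outgoing edges inside its own machine.

\medskip\noindent{\bf Semantics.}
The states of the graph $\M_j^F$ are the sequences $b_1\dots b_nu$ of $n\ge0$ boxes followed by a node, such that the first vertex is in $V_j$ and each later vertex belongs to the machine into which its predecessor expands. The label of a state is the union of the labels of its vertices.

The {\em positions} of $M_j$ are its nodes, boxes and pairs. Each position $p$ denotes a state $\hat p$ of $\M_j^F$: a node $u$ denotes $u$, a box $b$ denotes $b\,\iin_{\expn(b)}$, and a pair $(b,z)$ denotes $bz$. An edge $(p,v)$ of any machine gives the transition $\gamma\hat p\to\gamma\hat v$ for every box sequence $\gamma$ such that $\gamma\hat p$ is a state. The {\em flat} structure $\M^F$ is $\M_h^F$ with initial state $\iin_h$. For an input machine we assume that every state of $\M^F$ has a successor.

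A {\em context} of $M_j$ is a box sequence $\alpha$ such that $\alpha\,\iin_j$ is a state of $\M^F$. The {\em exit states} of $\M_j^F$ are the one-element sequences $z\in\OUT_j$. The following is immediate from the definition.
\begin{quote}
$(\ast)$ If $\alpha$ is a context of $M_j$ and $s$ is a state of $\M_j^F$ other than an exit state, then the successors of $\alpha s$ in $\M^F$ are exactly the states $\alpha t$ with $s\to t$ in $\M_j^F$.
\end{quote}

\noindent{\bf Normal form.}
We call $\M$ {\em normal} if it has the following three properties.
\begin{itemize}
\item $M_h$ has no output nodes and no box expands into it. To obtain this, add a copy of $M_h$ as the new top-level machine and declare its output set empty.
\item Every machine has a context. To obtain this, delete the other machines.
\item The edges $((b,z),b)$ and $(z,\iin_{\expn(b)})$ are never both present. If they are, the first gives no new transition and can be deleted.
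\end{itemize}
These changes take linear time and preserve $\M^F$ up to renaming. The third property excludes the only way in which two edges can give the same transition. So in a normal machine the successors of a state can be counted by counting edges.

\section{Model Checking Problem}\label{sec:algo}

The {\bf graded-CTL model-checking} problem asks, given $\M$ and $\varphi$, whether $\M^F$ models $\varphi$. We assume $|\varphi|\ge1$. Explicit running times refer to a random access machine on which table accesses and arithmetic on numbers of the size of the grades have unit cost. The result to be improved is the following.

\begin{theorem}[\cite{NP11}]\label{theo:old}
If all grades of $\varphi$ are at most $k$, the problem can be solved in time $O(|\M|\,(k+2)^{|\varphi|d})$ for an HSM, and in time $O(|\M|\,(k+2)^{|\varphi|d}\,2^{|AP_\varphi|})$ for an SHSM.
\end{theorem}

We first treat RSMs. We keep the plan of \cite{AY01,NP11}: subformulas are processed from the inside out, and machines are copied until the truth of a subformula at a node no longer depends on the context. As in the CTL algorithm of \cite{DWF21}, we create a copy only when it is called. The gain comes from indexing copies by the values that the subformulas actually take at the exits, and from bounding the number of combinations of these values jointly.

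\medskip\noindent{\bf Copying machines.}
Let $\N$ be a normal RSM with machines $M_j$, and let $f$ be a function from the states of $\N^F$ to a finite set of integers. For a context $\alpha$ of $M_j$, put $f_\alpha=(f(\alpha z))_{z\in\OUT_j}$. We say that $f$ is
\begin{itemize}
\item {\em uniform} if $f(\alpha u)$ depends only on the node $u$;
\item {\em local} if for every node or pair $p$ there is a map $\Phi_p$ such that $f(\alpha\hat p)=\Phi_p(f_\alpha)$ for all contexts $\alpha$ of the machine of $p$.
\end{itemize}
To {\em compute} a local function means to compute descriptions of the maps $\Phi_p$ from which each can be evaluated in time $O(d)$.

\begin{claim}\label{cl:refine}
Given a computed local function $f$, one can build a normal RSM $\N[f]$, in time $O(d^2|\N[f]|)$, with these properties. It has exactly one copy of $M_j$ for each vector $f_\alpha$, where $\alpha$ ranges over the contexts of $M_j$. Its flat structure is $\N^F$ up to renaming. On it $f$ is uniform, with known values, and every function that was uniform remains so.
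\end{claim}
\begin{proof}
Start from the top-level machine, indexed by the empty vector. In a copy $M_j^g$, let a box $b$ with $\expn(b)=i$ expand into $M_i^{g'}$, where $g'(y)=\Phi_{(b,y)}(g)$ for $y\in\OUT_i$. Create this copy if it does not exist yet. Existing copies are found in a table indexed by $(i,g')$, which on a random access machine needs no initialization.

By induction on its length, a context $\alpha$ of $M_j$ lifts to exactly one context of $\N[f]$, and this is a context of $M_j^{f_\alpha}$. Every copy is reached in this way. So forgetting the indices of the copies is an isomorphism of the flat structures. At the node $u$ of $M_j^g$, the function $f$ has the value $\Phi_u(g)$ in every context. The remaining assertions are clear from the construction.
\end{proof}

We call this operation {\em refining by} $f$.

\medskip\noindent{\bf Summing over paths.}
In a normal RSM every state is, in exactly one way, of the form $\alpha\hat p$ with $p$ a pair or a non-output node. A weight is {\em positional} if its value at $\alpha\hat p$ is a given number $w(p)$ that does not depend on $\alpha$. The next claim uses entry-to-exit summary equations, a standard tool for recursive machines \cite{ABEGRY05,EY09}.

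\begin{claim}\label{cl:sum}
Let $\N$ be a normal RSM, in which states without successors are allowed. Let $\sigma$ be the path sum of a positional weight, and let $K\ge1$. The following functions are local and can be computed in time $O(d^3|\N|)$:
\begin{enumerate}
\item[(a)] $s\mapsto\min\{\sigma(s),K\}$;
\item[(b)] $s\mapsto[\text{an infinite path starts at }s]$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Call a path of $\N_j^F$ {\em inner} if it contains no exit state. Let $p$ be a position of $M_j$. For $z\in\OUT_j$, let $A(p,z)$ be the number of paths of $\N_j^F$ from $\hat p$ to $z$ in which only the last state is an exit state. Let $A(p,\star)$ be the sum of the weights of the last states of the finite inner paths from $\hat p$. This is well defined because the weight is positional.

Cut each path from $\alpha\hat p$ at its first state of the form $\alpha z$ with $z\in\OUT_j$, if it has one. By $(\ast)$,
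\begin{equation}\label{eq:affine}
\sigma(\alpha\hat p)=A(p,\star)+\sum_{z\in\OUT_j}A(p,z)\,\sigma(\alpha z).
\end{equation}
The truncation at $K$ of a sum or product in $\mathbb N\cup\{\infty\}$ is determined by the truncations of its arguments. So \eqref{eq:affine} proves locality, and it remains to compute the numbers $\min\{A(p,x),K\}$.

In the following equations $x\in\OUT_j\cup\{\star\}$ and $z\in\OUT_j$; $u$ is a non-output node and $b$ a box of $M_j$; $i=\expn(b)$; and $y,y'$ range over $\OUT_i$. The second line defines $A^+$.
\begin{align*}
A(z,x)&=[x=z],\\
A^+(z,x)&=\sum_{(z,v)\in E_j}A(v,x),\\
A(u,x)&=[x=\star]\,w(u)+\sum_{(u,v)\in E_j}A(v,x),\\
A(b,x)&=[x=\star]\,A(\iin_i,\star)+\sum_y A(\iin_i,y)\,A((b,y),x),\\
A((b,y),x)&=[x=\star]\big(w(b,y)+A^+(y,\star)\big)+\sum_{((b,y),v)\in E_j}A(v,x)+\sum_{y'}A^+(y,y')\,A((b,y'),x).
\end{align*}
The third line splits paths by their first transition. The fourth says that a path from $b\,\iin_i$ either avoids all states $by$, and then stays inside $b$, or has a first such state. The last says that a path from $by$ has no transition, or starts with an edge of $M_j$, or starts with an edge of $M_i$. In the latter case it either avoids the states $by'$ from then on or has a next such state.

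The numbers $A$ form the least solution of this system over $\mathbb N\cup\{\infty\}$. To see this, let $Y$ be any solution, and let $A_n$ be defined as $A$ but with only the paths having fewer than $n$ transitions. Then $A_0=0\le Y$. Suppose $A_n\le Y$. For nodes and pairs, the decompositions above use strictly shorter paths, so $A_{n+1}\le Y$ at these positions. The equation of a box refers only to nodes and pairs, so $A_{n+1}\le Y$ at boxes too. Hence $A=\sup_nA_n\le Y$.

The system has $O(d^3|\N|)$ monomials, of degree at most two and with coefficients in $\mathbb N$. Read it as a context-free grammar, with one production per monomial. The least solution then counts finite derivation trees, with multiplicities given by the coefficients. It is evaluated in linear time as follows. Discard the monomials with coefficient $0$. Find the unknowns that have a derivation tree by the usual marking algorithm, set the others to $0$, and discard the monomials containing them. In the dependency graph of what remains, an unknown that reaches a cycle has infinitely many derivation trees, by pumping, so its value is $\infty$. Evaluate the other unknowns in topological order, truncating at $K$.

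(b) Let $I(p)$ mean that an infinite inner path starts at $\hat p$. By $(\ast)$, an infinite path starts at $\alpha\hat p$ iff $I(p)$ holds, or there is $z\in\OUT_j$ such that $A(p,z)>0$ and an infinite path starts at $\alpha z$. This proves locality.

To compute $I$, take the equations with $x=\star$ and substitute the values of all unknowns whose second argument is an output node. The result is linear in the unknowns $A(p,\star)$ and $A^+(y,\star)$. Let $H$ be the graph on these unknowns with an arc from each left-hand side to every unknown that has a nonzero coefficient on the right. We show that $I(p)$ holds iff an infinite walk of $H$ starts at $A(p,\star)$, which can be decided for all $p$ in linear time.

Call $A(p,\star)$ {\em good} if $I(p)$ holds, and $A^+(y,\star)$ good if $I(v)$ holds for some edge $(y,v)$. The decompositions in (a), applied to an infinite inner path, show that every good unknown has an arc to a good unknown. This gives an infinite walk.

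Conversely, each arc stands for a transition, for a finite path inside a box, or for a descent into a box without any transition. An infinite walk never meets an unknown $A(z,\star)$ with $z$ an output node, since these have no outgoing arcs. So the pieces along the walk concatenate to an inner path. Only arcs leaving a box, and arcs from a pair to some $A^+(y,\star)$, can stand for no transition, and three such arcs cannot be consecutive. Hence the path is infinite.
\end{proof}

\noindent{\bf The algorithm.}
Define the {\em value} of a formula $\psi$ at a state $s$ by
\[
\val_\psi(s)=
\begin{cases}
\min\{\#\theta(s),\kappa+1\}&\text{if $\psi=E^{>\kappa}\theta$ with $\theta=\G\theta_1$ or $\theta=\theta_1\U\theta_2$,}\\
[s\models\psi]&\text{otherwise.}
\end{cases}
\]
Let $m=|\varphi|$, and list the non-atomic subformula occurrences of $\varphi$ in post-order as $\psi_1,\dots,\psi_m=\varphi$. The algorithm puts $\M$ in normal form and performs $m$ steps. For $i<m$, step $i$ makes $\val_{\psi_i}$ uniform. Atomic propositions are uniform from the start, because boxes have empty labels. So when step $i$ begins, the truth values of the operands of $\psi_i$ are uniform and known. Consequently, removing the transitions whose source or target violates one of them amounts to removing edges of the current machine. Such removals are temporary and serve only to apply Claim~\ref{cl:sum}.

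\begin{itemize}
\item If $\psi_i$ is a negation or a conjunction, evaluate it at each node.
\item Let $\psi_i=E^{>\kappa}\X\theta_1$. The number of successors satisfying $\theta_1$ is positional. For a non-output node $u$ it is obtained from the edges leaving $u$, and for a pair $(b,y)$ from the edges leaving $y$ and those leaving $(b,y)$. So $\val_{\psi_i}$ is local: $\Phi_p$ is a projection when $p$ is an output node and a constant otherwise. Refine by it.
\item Let $\psi_i=E^{>\kappa}\theta$, with $\theta=\G\theta_1$ or $\theta=\theta_1\U\theta_2$. There are two phases.

In the first phase, keep the transitions whose source satisfies $\theta_1$ and compute $f(s)=[s\models E\theta]$. For $\G$ this is Claim~\ref{cl:sum}(b). For $\U$ it is Claim~\ref{cl:sum}(a) with $K=1$ and weight $[s\models\theta_2]$. Refine by $f$.

In the second phase, needed only if $\kappa\ge1$, keep the transitions of $R_\theta$. This is now a removal of edges, and the out-degree in $R_\theta$ is positional. Compute $f'=\min\{\sigma_\theta,\kappa\}$ by Claim~\ref{cl:sum}(a), and refine by $f'$. For $\kappa=0$ put $f'=0$. By Claim~\ref{cl:count},
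\begin{equation}\label{eq:val}
\val_{\psi_i}=f+f',\qquad f=\min\{\val_{\psi_i},1\},\qquad f'=\max\{\val_{\psi_i}-1,0\}.
\end{equation}
\end{itemize}
In step $m$ only the value at the initial state is wanted, and a local function is evaluated there by applying its map $\Phi$ to the empty vector. So step $m$ performs no refinement other than the one in the first phase for $\G$ or $\U$.

\medskip\noindent{\bf Counting the copies.}
Fix a label $L\subseteq AP$. The {\em profile} of $\psi$ at a state is the tuple of the values there of all subformula occurrences of $\psi$, including $\psi$ itself. A profile is {\em true} or {\em false} according to the truth of $\psi$, which it determines. Let $T(\psi)$ and $F(\psi)$ be the numbers of true and false profiles that occur at states with label $L$, and let $N(\psi)=T(\psi)+F(\psi)$.

Fix $k\ge1$ and write $\lambda=\lambda_k$. This is the larger root of $x^2-(k+2)x+1$, and $\lambda\ge\lambda_1>2.6$. Put $\mu=1-1/\lambda$ and $\nu=1/(\lambda-1)$. Both lie in $(0,1)$, and
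\begin{equation}\label{eq:ids}
k+1+\mu=\lambda,\qquad k+\mu=\lambda\mu,\qquad k\nu=\mu,\qquad \lambda\mu\nu=1,\qquad \mu(1+\nu)=1 .
\end{equation}

\begin{claim}\label{cl:profiles}
If all $\G$- and $\U$-operators of $\psi$ have grade at most $k$, then
\[
F(\psi)+\mu T(\psi)\le\lambda^{|\psi|},\qquad T(\psi)+\nu F(\psi)\le\lambda^{|\psi|},\qquad N(\psi)\le\tfrac54\lambda^{|\psi|}.
\]
\end{claim}
\begin{proof}
The third inequality follows from the other two, because by \eqref{eq:ids}
\[
N=\nu\,(T+\nu F)+(1-\nu^2)(F+\mu T),
\]
and $1+\nu-\nu^2\le5/4$.

Regard the first two left-hand sides as total weights of the profiles. In the first weighting a true profile weighs $\mu$ and a false one $1$. In the second a true profile weighs $1$ and a false one $\nu$. Since $1+k\nu=1+\mu\le k+\mu$, both weightings have these properties:
\begin{enumerate}
\item[(i)] a single profile weighs at most $1$;
\item[(ii)] one true and $k$ false profiles together weigh at most $k+\mu=\lambda\mu$;
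\item[(iii)] one true and $k+1$ false profiles together weigh at most $k+1+\mu=\lambda$.
\end{enumerate}
Let $W$ be the total weight of the profiles of $\psi$ in either weighting. We prove $W\le\lambda^{|\psi|}$ by induction. Subscripts $1$ and $2$ refer to the operands $\theta_1$ and $\theta_2$ of $\psi$.

An atomic proposition has at most one profile, since $L$ is fixed. For $\neg$, $\wedge$ and $\X$, the number of profiles is at most $N_1$, $N_1N_2$ and $2N_1$, respectively. By induction each of these is at most $\frac52\lambda^{|\psi|-1}<\lambda^{|\psi|}$, and (i) applies.

Let $\psi=E^{>\kappa}\G\theta_1$. A false profile of $\theta_1$ forces the value $0$. A true one can be extended only by the values $0,\dots,\kappa+1$, of which just the last makes $\psi$ true. By (i), (iii) and $\lambda\nu>1$,
\[
W\le F_1+\lambda T_1\le\lambda\,(T_1+\nu F_1)\le\lambda^{|\psi|}.
\]

Let $\psi=E^{>\kappa}\theta_1\U\theta_2$, and apply \eqref{eq:until}. If $\theta_1$ is false, the value of $\psi$ is the truth value of $\theta_2$. If both operands are true, it lies in $\{1,\dots,\kappa+1\}$. In the remaining case it lies in $\{0,\dots,\kappa+1\}$. By (i)--(iii),
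\[
W\le F_1N_2+T_1(\lambda\mu T_2+\lambda F_2).
\]
Now $N_2\le(F_2+\mu T_2)/\mu=\lambda\nu\,(F_2+\mu T_2)$. Therefore
\[
W\le\lambda\,(T_1+\nu F_1)(F_2+\mu T_2)\le\lambda^{1+|\theta_1|+|\theta_2|}=\lambda^{|\psi|}.\qedhere
\]
\end{proof}

This gives the first main result.

\begin{theorem}\label{theo:main}
Let $k\ge1$ bound the grades of the $\G$- and $\U$-operators in the proper subformulas of $\varphi$. The graded-CTL model checking of an RSM $\M$, and in particular of an HSM, can be solved in time
\[
O\big(|\M|\,(2.6\,\lambda_k^{|\varphi|-1})^{d}\big),\quad\text{and hence in time}\quad O\big(|\M|\,\lambda_k^{|\varphi|d}\big).
\]
\end{theorem}
\begin{proof}
Correctness follows from Claims~\ref{cl:count}--\ref{cl:sum}, as explained with the steps. We bound the time.

By Claim~\ref{cl:refine} and \eqref{eq:val}, after step $i<m$ every copy of an original machine $M_j$ is reached by some context. Moreover, two contexts $\alpha,\alpha'$ of $M_j$ reach the same copy if $\val_{\psi_1},\dots,\val_{\psi_i}$ agree at $\alpha z$ and $\alpha'z$ for all $z\in\OUT_j$.

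The occurrences $\psi_1,\dots,\psi_i$ make up some number $r$ of disjoint maximal subformulas, of total size $i$. The remaining $m-i$ operators have arity at most two, so $r\le m-i+1$. For a fixed $z$, all states $\alpha z$ have the same label. By Claim~\ref{cl:profiles}, at most $(5/4)^r\lambda^i$ tuples of values occur at these states. Since $5/(4\lambda)<1/2$, the number of copies of $M_j$ after step $i$ is at most
\[
\big((5/4)^{m-i+1}\lambda^i\big)^d\le 2^{-(m-1-i)}\big(\tfrac{25}{16}\lambda^{m-1}\big)^d .
\]

Step $m$ may refine once more, by the truth of $E\theta$. For $\theta=\theta_1\U\theta_2$, this truth value is determined by the profiles of the operands unless $\theta_1$ is true and $\theta_2$ is false. So the number of combinations at an exit is at most
\[
N_1N_2+T_1F_2\le\big(\tfrac{25}{16}+1\big)\lambda^{m-1}=\tfrac{41}{16}\lambda^{m-1}.
\]
For $\theta=\G\theta_1$ it is at most $N_1+T_1\le\frac94\lambda^{m-1}$.

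During step $i$, a node needs to store only a pointer to its original, which gives its label, and the truth values of the $O(m-i+1)$ maximal subformulas processed so far. Refinement never decreases the size. Hence step $i$ costs $O(d^3(m-i+1))$ times the size of the machine at its end. Since $\sum_{n\ge0}(n+1)2^{-n}$ converges, the total time is
$O\big(d^3|\M|(\tfrac{41}{16}\lambda^{m-1})^d\big)$.
Finally, $41/16<2.6<\lambda$, and the first inequality absorbs the factor $d^3$.
\end{proof}

Scopes are removed as in \cite{LNPP08,NP11}; the construction does not use the order of the machines. For each $P\subseteq AP_\varphi$ take a copy $M_j^P$ of $M_j$. For a vertex $v$ write $P_v=P\cup(\prop(v)\cap AP_\varphi)$. In $M_j^P$, a node $u$ gets the label $P_u$, stored as a bit mask, and a box $b$ gets the empty label and expands into $M_{\expn(b)}^{P_b}$. The top-level machine is $M_h^\emptyset$. The result is an RSM with $2^{|AP_\varphi|}$ copies of each machine and the same $d$. Its flat structure is $\M^F$ with the labels restricted to $AP_\varphi$. This proves the following.

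\begin{theorem}\label{theo:scope}
With $k\ge1$ as in Theorem~\ref{theo:main}, the graded-CTL model checking of an SRSM, and in particular of an SHSM, can be solved in time
$O\big(|\M|\,(2.6\,\lambda_k^{|\varphi|-1})^{d}\,2^{|AP_\varphi|}\big)$.
\end{theorem}

Without recursion, Claim~\ref{cl:count} also yields a second algorithm that stores no copies at all. It uses Savitch's halving of paths \cite{S70}, and we do not claim that it meets the time bound above.

\begin{theorem}\label{theo:space}
With grades written in binary, graded-CTL model checking is in PSPACE for SHSMs and in EXPTIME for SRSMs.
\end{theorem}
\begin{proof}
The second assertion follows from Theorem~\ref{theo:scope}. For an SHSM, $\M^F$ has at most $n=(|\M|+1)^h$ states. They have names of polynomial length, and labels and transitions can be recognized in polynomial time. Let $K$ be the largest grade plus one.

Suppose that a set of transitions and a weight $w$ are given by subroutines. Let $\sigma_\ell(s)$ be the path sum over the paths with fewer than $\ell$ transitions, truncated at $K$. Then
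\[
\sigma_{\ell+1}(s)=\min\Big\{K,\ w(s)+\sum_{s\to t}\sigma_\ell(t)\Big\}.
\]
The vectors $\sigma_\ell$ are nondecreasing, and they are constant as soon as two consecutive ones agree. So $\sigma_{nK}=\min\{\sigma,K\}$.

Let $P_\ell(s,t)$ be the number of paths from $s$ to $t$ with exactly $\ell$ transitions, truncated at $K$. For $\ell\ge2$,
\[
P_\ell(s,t)=\min\Big\{K,\ \sum_{s'}P_{\lceil\ell/2\rceil}(s,s')\,P_{\lfloor\ell/2\rfloor}(s',t)\Big\}.
\]
For $\ell\le nK$ this recursion has depth $O(\log(nK))$ and frames of polynomial size. Hence
$\min\{\sigma(s),K\}=\min\{K,\sum_{\ell<nK}\sum_tP_\ell(s,t)\,w(t)\}$
can be computed in polynomial space, plus the space of one subroutine call. The same holds for the existence of an infinite path from $s$, which is equivalent to $P_n(s,t)>0$ for some $t$.

Now decide $s\models\psi$ by recursion on $\psi$. For $\X$, enumerate the successors and count. For $\G$ and $\U$, the procedures just described decide $E\theta$, as in the first phase of the algorithm. This gives subroutines for $R_\theta$ and its out-degrees. A second application gives $\min\{\sigma_\theta(s),K\}$, and Claim~\ref{cl:count} gives the answer. Each level of the formula adds a fixed polynomial to the space used.
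\end{proof}

\section{Lower Bounds}\label{sec:lower}

\noindent{\bf The base of the exponential.}
SETH \cite{IP01} states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. We store a truth assignment in the profiles at the exits of an HSM. The variables are encoded in groups of constant size, a device taken from \cite{LMS18}. A {\em sink} is a node whose only outgoing edge is a self-loop.

Fix $k\ge1$ and consider the formulas
\[
\eta_0=p_0,\qquad \eta_i=E^{>k}\,p_i\U\eta_{i-1}\quad(1\le i\le m).
\]
For a state $s$ let $v_i(s)=\val_{\eta_i}(s)$ and $v(s)=(v_1(s),\dots,v_m(s))$. By \eqref{eq:until},
\begin{equation}\label{eq:chain}
v_i(s)=\max\Big\{[s\models\eta_{i-1}],\ [s\models p_i]\cdot\min\big\{k+1,\textstyle\sum_{s\to t}v_i(t)\big\}\Big\}.
\end{equation}
Call a word over $\{0,\dots,k+1\}$ {\em admissible} if the letter $k+1$ is never immediately followed by $0$. Let $\mathbf e_i$ be the $i$-th unit vector. The following facts follow from \eqref{eq:chain} by induction on the coordinate, using $1<k+1$.
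\begin{enumerate}
\item[(F1)] If $s$ has the empty label then $v(s)=0$. If it has the label $\{p_0\}$ then $v(s)=\mathbf e_1$.
\item[(F2)] If $s$ has the label $\{p_i\}$ with $i\ge1$, then $v_i(s)=\min\{k+1,\sum_{s\to t}v_i(t)\}$. If $i<m$ then $v_{i+1}(s)=[s\models\eta_i]$. All other coordinates are $0$.
\item[(F3)] If $s$ has the label $\{p_1,\dots,p_m\}$ and $g=\sum_{s\to t}v(t)$ is an admissible word, then $v(s)=g$.
\end{enumerate}

\begin{claim}\label{cl:gadgets}
There are graphs of size polynomial in $m$ and $k$ with the following properties.
\begin{enumerate}
\item[(a)] A graph $Y$, with no edge leaving it, has different nodes $y_{i,c}$ with $v(y_{i,c})=\mathbf e_i$, for $1\le i\le m$ and $1\le c\le k+1$.
\item[(b)] For a node $z$ and for $1\le i\le m$, $1\le c\le k+1$, a graph whose outgoing edges lead only to $z$ and to $Y$ has a node $\tau(z,i,c)$ that satisfies $\eta_m$ iff $v_i(z)\ge c$.
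\end{enumerate}
\end{claim}
\begin{proof}
(a) The nodes $y_{1,c}$ are sinks labeled $\{p_0\}$. For $i<m$, add a node $y'_i$ labeled $\{p_i\}$ with successors $y_{i,1},\dots,y_{i,k+1}$. By (F2), $v(y'_i)=(k+1)\mathbf e_i+\mathbf e_{i+1}$. Each $y_{i+1,c}$ is labeled $\{p_{i+1}\}$ and has the single successor $y'_i$. By (F2), its vector is $\mathbf e_{i+1}$.

(b) Take nodes $x_i,\dots,x_m$, with $x_j$ labeled $\{p_j\}$. The successors of $x_i$ are $z$ and $k+1-c$ of the nodes $y_{i,\cdot}$. For $j>i$, the successors of $x_j$ are $x_{j-1}$ and $k$ of the nodes $y_{j,\cdot}$. By (F2), $x_i\models\eta_i$ iff $v_i(z)\ge c$. For $j>i$ it gives $v_j(x_j)=k+[x_{j-1}\models\eta_{j-1}]$, so $x_j\models\eta_j$ iff $x_{j-1}\models\eta_{j-1}$. Take $\tau(z,i,c)=x_m$.
\end{proof}

These gadgets test only lower bounds on coordinates. Testing upper bounds with a second, negated occurrence of $\eta_m$ would double the size of the formula. We avoid this by using a code in which no word dominates another.

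\begin{claim}\label{cl:code}
Let $\beta=\big\lfloor\log_2\big(\lambda_k^{\ell}/((k+1)\ell+1)\big)\big\rfloor\ge1$. There is a set $C$ of $2^\beta$ admissible words of length $\ell+1$ that all end in $1$ and all have the same sum of letters.
\end{claim}
\begin{proof}
Give an admissible word the weight $\mu$ if it ends in $k+1$, and the weight $1$ otherwise. By \eqref{eq:ids}, its admissible one-letter extensions have total weight $k+\mu=\lambda\mu$ in the first case, and $k+1+\mu=\lambda$ in the second. So the admissible words of length $\ell$ have total weight $\lambda^\ell$, and there are at least $\lambda^\ell$ of them. Their sums take at most $(k+1)\ell+1$ values. Choose $2^\beta$ words with the same sum and append $1$ to each.
\end{proof}

\begin{theorem}\label{theo:seth}
Assume SETH, and fix $k\ge1$ and $1<\rho<\lambda_k$. No algorithm solves the graded-CTL model checking of HSMs, for formulas with grades at most $k$, in time $|\M|^{O(1)}\rho^{|\varphi|d}$. This remains true under either one of the following restrictions:
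\begin{enumerate}
\item[(a)] $\varphi$ is a single fixed formula, depending only on $k$ and $\rho$;
\item[(b)] $d$ is any fixed positive integer.
\end{enumerate}
\end{theorem}
\begin{proof}
As $\ell\to\infty$ we have $\beta/\ell\to\log_2\lambda_k$. So we can fix $\ell$ and $\delta>0$ with $\beta\ge1$ and
\begin{equation}\label{eq:choice}
(\ell+10)\log_2\rho\le(1-\delta)\beta .
\end{equation}
Let $\Gamma$ be a CNF formula with $n$ variables, with at least one clause and with no empty clause. For (a) take $r=1$ and $d=\lceil n/\beta\rceil$. For (b) take $r=\lceil n/(d\beta)\rceil$. In both cases $D=rd$ satisfies $n/\beta\le D\le n/\beta+O(1)$. Put $m=r(\ell+1)$, and view a vector of length $m$ as $r$ blocks of length $\ell+1$.

After adding dummy variables, split the variables into $D$ groups of size $\beta$. Identify the assignments of each group with the words of $C$. Assign to the groups $t=1,\dots,D$ different slots $(a_t,j_t)\in\{1,\dots,d\}\times\{1,\dots,r\}$. For $g\in C$, let $g^{(t)}$ be the vector with $g$ in block $j_t$ and zeros elsewhere.

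The HSM $\M$ has machines $Q_0,\dots,Q_D$ and a top-level machine. Each $Q_t$ contains a copy of $Y$ and output nodes $z_1,\dots,z_d$. These are labeled $\{p_1,\dots,p_m\}$ and have no outgoing edges inside $Q_t$. The initial node of $Q_0$ is labeled $\{\mathit{test}\}$, and all other initial nodes are labeled $\{\mathit{down}\}$.
\begin{itemize}
\item In the top-level machine, the initial node leads to one box $b$, which expands into $Q_D$. Every pair $(b,z_a)$ leads to an unlabeled sink.
\item In $Q_t$, for $t\ge1$, the initial node leads to boxes $b_g$, one for each $g\in C$, all expanding into $Q_{t-1}$. Every pair $(b_g,z_a)$ leads to the output $z_a$ of $Q_t$. In addition, $(b_g,z_{a_t})$ leads to all nodes $y_{i,c}$ with $c\le g^{(t)}_i$.
\item $Q_0$ contains all the gadgets $\tau(z_a,i,c)$. Its initial node leads to one unlabeled node for each clause. The node of a clause leads to an unlabeled node $\langle t,g\rangle$ whenever the assignment $g$ of group $t$ makes a literal of the clause true. The node $\langle t,g\rangle$ leads to $\tau(z_{a_t},i,g^{(t)}_i)$ for every $i$ with $g^{(t)}_i\ge1$.
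\end{itemize}
Every state has a successor, and $\M$ is built in polynomial time, since $k$ and $\ell$ are constants.

The contexts $\alpha$ of $Q_0$ correspond to the tuples $(g_1,\dots,g_D)\in C^D$, that is, to the assignments of all the variables. Any concatenation of words of $C$ and zero blocks is admissible, because no block ends in $k+1$. Applying (F1) and (F3) from the top level downwards, we therefore get
\[
v(\alpha z_a)=\sum_{t:\,a_t=a}g_t^{(t)} .
\]
By Claim~\ref{cl:gadgets}(b), the state $\alpha\langle t,g\rangle$ satisfies $A\X\eta_m$ iff $g_t\ge g$ in every coordinate. The two words have the same sum, so this holds iff $g_t=g$. Hence the initial node of $Q_0$, in context $\alpha$, satisfies $A\X\,E\X\,A\X\,\eta_m$ iff the assignment of $\alpha$ satisfies $\Gamma$.

These states are the only ones labeled $\mathit{test}$, and each is reached from the initial state through states labeled $\mathit{down}$. So $\Gamma$ is satisfiable iff $\M^F$ models
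\[
\varphi=E\ \mathit{down}\U\big(\mathit{test}\wedge\neg E\X\neg E\X\neg E\X\neg\eta_m\big).
\]
In case (a) this formula does not depend on $\Gamma$. We have $|\varphi|=m+9$, and so $|\varphi|d\le(\ell+10)D$. By \eqref{eq:choice}, $\rho^{|\varphi|d}=O(2^{(1-\delta)n})$. An algorithm as in the statement would thus decide $\Gamma$ in time $|\Gamma|^{O(1)}2^{(1-\delta)n}$. Since $\delta$ does not depend on the clause width, this contradicts SETH.
\end{proof}

Since $\lambda_k>k+1$, SETH also excludes every bound $f(k)\,|\M|^{O(1)}2^{O(|\varphi|d)}$ whose implied constants are independent of $k$.

\medskip\noindent{\bf Binary grades.}
When $\varphi$ and $d$ are fixed, Theorem~\ref{theo:main} gives linear time. We now show that letting one grade vary already yields the full complexity of the problem.

A {\em sum game} consists of a finite directed multigraph with edge weights $w(e)\in\mathbb N$, a start vertex $q_0$ and a target $c\in\mathbb N$, with all numbers in binary. Each vertex is {\em existential}, {\em universal} or {\em final}, and exactly the final vertices have no outgoing edges. The {\em winning} pairs $(q,x)$ form the least set such that:
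\begin{itemize}
\item $(q,c)$ is winning if $q$ is final;
\item $(q,x)$ is winning if $q$ is existential (universal) and $(q',x+w(e))$ is winning for some (every) edge $e$ leaving $q$, where $q'$ is the target of $e$.
\end{itemize}
Every winning pair has $x\le c$. The problem is to decide whether $(q_0,0)$ is winning. We use two known results.

First, in a {\em subset-sum game} a universal and an existential player alternately choose a number from each pair of a given list of pairs, and the existential player wins if the total is a given target. Deciding the winner is PSPACE-complete \cite[Lemma~2]{FJ13}, following \cite{T06}. Such a game is an acyclic sum game.

Second, a {\em countdown game} is played on a graph with positive binary edge weights, with a counter that starts at $c$. The first player picks the weight of an edge leaving the current vertex, not exceeding the counter. The second player picks an outgoing edge of that weight; play moves along it and the weight is subtracted. The first player wins iff the counter reaches $0$. Deciding the winner is EXPTIME-complete \cite{JLS08}. To obtain a sum game, make each vertex $q$ existential and give it an edge of weight $0$ to a final vertex. For each weight $w$ occurring at $q$, give it an edge of weight $w$ to a new universal vertex, which has edges of weight $0$ to the $w$-successors of $q$. These edges replace the original ones.

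So sum games are EXPTIME-hard, and acyclic sum games are PSPACE-hard. The reduction below uses the familiar encoding of disjunction and conjunction by boxes in parallel and in series (cf.~\cite{AY01}), and keeps the running sum as a number of evidences. Let
\[
\chi_c=E^{>c}\,\mathit{cnt}\U\mathit{end},\qquad
\varphi_c=E\,\big((\mathit{lo}\wedge\neg\chi_c)\vee(\mathit{hi}\wedge\chi_c)\big)\U\mathit{goal}.
\]

\begin{theorem}\label{theo:hard}
With grades written in binary, graded-CTL model checking is PSPACE-complete for HSMs and SHSMs, and EXPTIME-complete for RSMs and SRSMs. Hardness holds for $d=1$ and the formulas $\varphi_c$.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{theo:space}. Write $\#(s)$ for $\#(\mathit{cnt}\U\mathit{end})(s)$.

For $w\in\mathbb N$ we first build a graph $B_w$ of size $O(\log(w+2))$ whose root has $\#=w$. The graph $B_0$ is an unlabeled sink, and $B_1$ is a sink labeled $\{\mathit{end}\}$. For $w\ge2$, the root of $B_w$ has two successors that both lead to the root of one copy of $B_{\lfloor w/2\rfloor}$; these three nodes are labeled $\{\mathit{cnt}\}$. If $w$ is odd, the root also leads to a copy of $B_1$.

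Given a sum game, create a machine $M_q$ for each vertex $q$. Its initial node $\iin_q$ is labeled $\{\mathit{lo}\}$. Its only output $z_q$ is labeled $\{\mathit{lo},\mathit{cnt}\}$ and has no outgoing edge inside $M_q$.

If $q$ is final, $\iin_q$ leads to a node $n_q$ labeled $\{\mathit{hi},\mathit{cnt}\}$, which leads to $z_q$ and to a copy of $B_1$.

If $q$ is not final, $M_q$ has a node $o_q$ labeled $\{\mathit{lo}\}$, which leads to $z_q$. For each edge $e$ from $q$ to $q'$, it has a box $b_e$ expanding into $M_{q'}$ and a node $l_e$ labeled $\{\mathit{cnt}\}$. The pair $(b_e,z_{q'})$ leads to $l_e$, and $l_e$ leads to $z_q$ and to the root of a copy of $B_{w(e)}$. The remaining edges depend on the type of $q$.
\begin{itemize}
\item If $q$ is existential, $\iin_q$ leads to every box, and the pair of every box leads to $o_q$.
\item If $q$ is universal, order the boxes. Then $\iin_q$ leads to the first box, the pair of each box leads to the next box, and the pair of the last box leads to $o_q$.
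\end{itemize}
In the top-level machine, an initial node labeled $\{\mathit{lo}\}$ leads to a box expanding into $M_{q_0}$, whose pair leads to a sink labeled $\{\mathit{goal}\}$. This is a single-exit RSM of polynomial size. If the game is acyclic, it is an HSM once the machines are ordered topologically.

For a context $\alpha$ of $M_q$, let $x(\alpha)$ be the sum of $w(e)$ over the occurrences of boxes $b_e$ in $\alpha$. We have $\#(\alpha z_q)=x(\alpha)$. Indeed, for the shortest context both sides are $0$. Among the successors of $\alpha b_ez_{q'}$, only $\alpha l_e$ carries $\mathit{cnt}$ or $\mathit{end}$, so \eqref{eq:until} gives
\[
\#(\alpha b_ez_{q'})=\#(\alpha l_e)=\#(\alpha z_q)+w(e).
\]

Call a state {\em open} if it satisfies the left operand of the outer until in $\varphi_c$. Initial nodes and the nodes $o_q$ are open in every context, since they have $\#=0$. The nodes $l_e$ and those of the graphs $B_w$ are never open. The state $\alpha z_q$ is open iff $x(\alpha)\le c$. The state $\alpha n_q$ has $\#=x(\alpha)+1$, so it is open iff $x(\alpha)\ge c$.

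We claim that $(q,x(\alpha))$ is winning iff a path of open states leads from $\alpha\,\iin_q$ to $\alpha z_q$. By $(\ast)$, such a path stays inside $\alpha$ until it first meets $\alpha z_q$, and we stop it there. For final $q$, the path exists iff $x(\alpha)=c$, as required. For existential (universal) $q$, it exists iff $x(\alpha)\le c$ and, for some (every) edge $e$ leaving $q$, with target $q'$, a path of open states leads from $\alpha b_e\,\iin_{q'}$ to $\alpha b_ez_{q'}$. The ``only if'' direction of the claim now follows by induction on the derivation of the winning pair, using that winning pairs have $x\le c$. The ``if'' direction follows by induction on the length of the path.

Hence the flat structure models $\varphi_c$ iff $(q_0,0)$ is winning.
\end{proof}

In particular, no Turing machine solves the problem in time $f(|\varphi|,d)\,(|\M|+\log k)^{O(1)}$ for RSMs, whatever the function $f$. The same holds for HSMs unless P${}={}$PSPACE.

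\section{Conclusions}\label{sec:concl}

For every bound $k\ge1$ on the grades, we have reduced the base in the running time of \cite{NP11} from $k+2$ to $\lambda_k$, extended the bound to recursive machines, and shown that under SETH the new base cannot be lowered. We have also determined the complexity of the problem for binary grades. Grades cost nothing on explicit structures, but on single-exit hierarchical machines one binary grade under another temporal operator suffices for PSPACE-hardness.

For test generation, the grade of main interest is the outermost one, which says how many distinct executions are sought. By Theorem~\ref{theo:main} this grade does not enter the exponential factor at all.

Our lower bound concerns the base of the term with exponent $|\varphi|d$. We leave open whether the additional factor $2^{|AP_\varphi|}$ for scopes is necessary.

\begin{thebibliography}{99}

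\bibitem{ABEGRY05}
R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps, and M.~Yannakakis.
Analysis of recursive state machines.
{\em ACM Trans. Program. Lang. Syst.}, 27(4), 2005.

\bibitem{AY01}
R.~Alur and M.~Yannakakis.
Model checking of hierarchical state machines.
{\em ACM Trans. Program. Lang. Syst.}, 23(3), 2001.

\bibitem{AKM12}
B.~Aminof, O.~Kupferman, and A.~Murano.
Improved model checking of hierarchical systems.
{\em Information and Computation}, 210, 2012.

\bibitem{AMR15}
B.~Aminof, A.~Murano, and S.~Rubin.
On CTL$^*$ with graded path modalities.
In {\em Proc. LPAR-20}, 2015.

\bibitem{BMM12}
A.~Bianco, F.~Mogavero, and A.~Murano.
Graded computation tree logic.
{\em ACM Trans. Comput. Log.}, 13(3), 2012.

\bibitem{DWF21}
C.~Dubslaff, P.~Wienh\"oft, and A.~Fehnker.
Be lazy and don't care: faster CTL model checking for recursive state machines.
In {\em Proc. SEFM}, 2021.

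\bibitem{EY09}
K.~Etessami and M.~Yannakakis.
Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations.
{\em J. ACM}, 56(1), 2009.

\bibitem{FJ13}
J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
In {\em Proc. ICALP}, 2013. arXiv:1302.3109.

\bibitem{FNP09}
A.~Ferrante, M.~Napoli, and M.~Parente.
Model checking for graded CTL.
{\em Fundamenta Informaticae}, 96(3), 2009.

\bibitem{GL11}
S.~G\"oller and M.~Lohrey.
Fixpoint logics over hierarchical structures.
{\em Theory of Computing Systems}, 48(1), 2011.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
{\em J. Comput. Syst. Sci.}, 62(2), 2001.

\bibitem{JLS08}
M.~Jurdzi\'nski, F.~Laroussinie, and J.~Sproston.
Model checking probabilistic timed automata with one or two clocks.
{\em Logical Methods in Computer Science}, 4(3), 2008.

\bibitem{LNPP08}
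S.~La~Torre, M.~Napoli, M.~Parente, and G.~Parlato.
Verification of scope-dependent hierarchical state machines.
{\em Information and Computation}, 206(9--10), 2008.

\bibitem{LMS18}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
Known algorithms on graphs of bounded treewidth are probably optimal.
{\em ACM Trans. Algorithms}, 14(2), 2018.

\bibitem{NP11}
M.~Napoli and M.~Parente.
Graded CTL model checking for test generation.
arXiv:1111.2768, 2011.

\bibitem{S70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
{\em J. Comput. Syst. Sci.}, 4(2), 1970.

\bibitem{T06}
S.~Travers.
The complexity of membership problems for circuits over sets of integers.
{\em Theoretical Computer Science}, 369, 2006.

\bibitem{W00}
I.~Walukiewicz.
Model checking CTL properties of pushdown systems.
In {\em Proc. FSTTCS}, 2000.

\end{thebibliography}

\end{document}
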